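# Existential lifting of $\mathcal{ALC}$ examples can require triply exponential depth

Claude

*Autonomous unpublished manuscript*

**Abstract** Bottom-up learners such as YinYang replace each example by a depth-$k$ approximation of its most specific concept, with $k$ large enough to tell positive from negative examples. We determine how large $k$ may have to be when the approximations are written over primitive names in $\mathcal{EL}$, or in its extension $\mathcal{EL}_\neg$ by atomic negation. For $\mathcal{ALC}$ knowledge bases with acyclic T-boxes, the worst-case depth is triply exponential, the worst-case length is quadruply exponential, and deciding whether a suitable $k$ exists is 3ExpTime-complete. The lower bounds need no T-box and only two examples. For $\mathcal{EL}_\neg$, an A-box of atomic facts with a single negated fact already gives doubly exponential depth and 2ExpTime-completeness. Without that fact, quadratic depth and polynomial time suffice.

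**Keywords** Concept learning · Most specific concept · Open World Assumption · Separability · Lower bounds

## 1 Introduction

### 1.1 The scenario

In Description Logic (DL) learning, examples are individuals of a knowledge base, whereas hypotheses are concepts. A bottom-up learner bridges this gap by *lifting* each individual to a concept that describes it. Whatever the lift omits is unavailable to the later stages of learning.

The YinYang system of Iannone, Palmisano and Fanizzi [8] works in this way. Its authors observe that a shallow lift can make a learning problem unsolvable, and ask how to choose a suitable one [8, Section 5.1]. Their Algorithm 1 approximates the most specific concept (msc) of each example to depth $k$. It raises $k$ until the disjunction of the positive approximations subsumes no negative one. The first of their three options for respecting the Open World Assumption is to build the lifts from existential restrictions. They give no bound on the resulting $k$.

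### 1.2 Motivations

Such a bound is needed for termination. On the A-box $\{R(a,a),R(b,b)\}$, with $a$ positive and $b$ negative, the approximations keep changing and never separate the examples. A bound also tells us whether lifting is cheap compared with the PSpace subsumption tests to which [8] relates the cost of learning.

We prove upper and lower bounds of the same exponential height for existential lifts over primitive names. They are summarized in Table 1. The lower bounds also apply to every other method of computing such lifts (Corollary 4.1).

**Table 1** Worst cases for existential lifts over primitive names. Upper bounds allow acyclic T-boxes and any number of examples. Lower bounds use the empty T-box and two examples.

| Concept assertions | Lifts | Depth | Length | Existence of $k$ |
|---|---|---|---|---|
| atomic, one of them negated | $\mathcal{EL}_\neg$ | 2-exponential | 3-exponential | 2ExpTime-complete |
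| Boolean | $\mathcal{EL}$, $\mathcal{EL}_\neg$ | 2-exponential | 3-exponential | 2ExpTime-complete |
| $\mathcal{ALE}$ | $\mathcal{EL}_\neg$ | 3-exponential | 4-exponential | 3ExpTime-complete |
| $\mathcal{ALC}$ | $\mathcal{EL}$, $\mathcal{EL}_\neg$ | 3-exponential | 4-exponential | 3ExpTime-complete |

Section 2 discusses earlier work and Section 3 fixes the setting. The bounds are stated in Section 4 and the hard instances are built in Section 5. Section 6 concludes, and the longer proofs are in the Appendix.

## 2 Related work

One line of research studies the lifts themselves. Cohen and Hirsh [4] use depth-bounded abstractions of individuals. Küsters and Molitor [10] show that depth-$k$ approximations of the msc exist and are computable in DLs with existential restrictions, up to $\mathcal{ALE}$. In these works $k$ is given. That existential concepts can force reasoning by cases goes back to Schaerf [12], whose device we use.

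A second line asks whether examples can be separated at all. The closest results are due to Funk et al. [6]. Separability by an $\mathcal{EL}$ concept is ExpTime-complete for $\mathcal{EL}$ knowledge bases, and undecidable for $\mathcal{ALC}$ knowledge bases with general T-boxes. Doubly exponential lower bounds are known for constructing separating concepts in $\mathcal{EL}$ [5] and for their size in $\mathcal{ELI}$ [14]. Those bounds rest on products of many positive examples, as in the product simulation problem of [7]. Separability by concepts with disjunction is treated in [6, 9]. To our knowledge, the complexity of $\mathcal{EL}$-separability for $\mathcal{ALC}$ A-boxes without a T-box has not been determined before. We find it to be two exponentials above the $\mathcal{EL}$ case, with just one positive example.

Our upper bound uses the product construction of [1], applied to models of a knowledge base as in [2]. Our lower bound uses alternation [3], nested counters in the manner of Stockmeyer [13], and a game with hidden information in the spirit of Reif [11]. The new step is an A-box of linear size whose models act as doubly exponentially many automata, all reading the same concept.

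## 3 The search space

We use the standard semantics of $\mathcal{ALC}$, without the unique name assumption, which is immaterial for instance checking. $\mathcal{EL}$ concepts are built from $\top$ and concept names by $\sqcap$ and $\exists$. The language $\mathcal{EL}_\neg$ adds negated names, and $\mathcal{ALE}$ further adds $\bot$ and $\forall$. The *depth* of a concept is the maximal nesting of its role restrictions. Its *length* is its number of symbols, written without sharing. Put $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

As in [8], a knowledge base $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ consists of an acyclic set of definitions and a set of assertions $C(o)$ and $R(o,o')$. We assume $\mathcal K$ consistent and write $n$ for its number of symbols. Names not defined in $\mathcal T$ are *primitive*. We call $\mathcal K$ *flat* if, after unfolding $\mathcal T$, its concept assertions contain no role restrictions. The first two rows of Table 1 refer to flat knowledge bases.

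Throughout, $\mathcal L$ is $\mathcal{EL}$ or $\mathcal{EL}_\neg$, and **$\mathcal L$-concepts use primitive names only**. Since $\mathcal T$ does not constrain these names, it does not affect subsumption between such concepts or their disjunctions.

**Definition 3.1 (lifting depth).** Let $\mathsf{msc}_k(o)$ be the most specific $\mathcal L$-concept $C$ of depth at most $k$ with $\mathcal K\models C(o)$. For non-empty sets $E^+,E^-$ of individuals, the *lifting depth* $\kappa$ is the least $k$ such that

$$\mathsf{msc}_k(b)\not\sqsubseteq\bigsqcup_{a\in E^+}\mathsf{msc}_k(a)\qquad\text{for all } b\in E^-.$$

If there is no such $k$, then $\kappa=\infty$.

This is the test of Algorithm 1 in [8], since the least common subsumer in $\mathcal{ALC}$ is disjunction.

**Definition 3.2 (separator).** A *separator* of $a$ from $b$ is an $\mathcal L$-concept $C$ with $\mathcal K\models C(a)$ and $\mathcal K\not\models C(b)$.

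We have $\mathsf{msc}_k(b)\sqsubseteq\mathsf{msc}_k(a)$ iff every $\mathcal L$-concept of depth at most $k$ entailed of $a$ is also entailed of $b$. So for $E^+=\{a\}$ and $E^-=\{b\}$, the lifting depth is the least depth of a separator.

*Example 3.1 (atomic facts).* Suppose that $\mathcal T=\emptyset$ and all assertions are atomic. Then $\mathsf{msc}_k(o)$ is the depth-$k$ unravelling of the A-box at $o$. An $\mathcal{EL}$ concept is subsumed by a disjunction of $\mathcal{EL}$ concepts only if it is subsumed by one of them. Hence $\kappa$ is found by the usual iterative computation of the greatest simulation on the A-box. This takes polynomial time, and $\kappa\le n^2$ if it is finite.

*Example 3.2 (reasoning by cases, after [12]).* Take $(\neg V)(d_0)$, $V(d_2)$ and, for $j=0,1$, the facts $R(a,a_j)$, $P_0(a_j,d_j)$, $P_1(a_j,d_{j+1})$. Then $a$ is an instance of $\exists R.(\exists P_0.\neg V\sqcap\exists P_1.V)$. The witness is $a_0$ if $d_1$ belongs to $V$, and $a_1$ otherwise. Thus one concept may follow different paths in different models.

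## 4 Bounds on the lifting depth

**Proposition 4.1 (upper bounds).** *Let $\mathcal K$ be an $\mathcal{ALC}$ knowledge base with an acyclic T-box, and let $\mathcal L\in\{\mathcal{EL},\mathcal{EL}_\neg\}$. Finiteness of $\kappa$ is decidable in time $\exp_3(O(n\log n))$. If $\kappa$ is finite, then $\kappa\le\exp_3(O(n\log n))$, and each $\mathsf{msc}_\kappa(o)$ can be written with length $\exp_4(O(n\log n))$.*

*For flat $\mathcal K$, the bounds on time and depth are $\exp_2(O(n^2))$, and the bound on length is $\exp_3(O(n^2))$.*

Proof: see Appendix. □

This gives Algorithm 1 a stopping rule. Our main result is that no exponential can be removed.

**Proposition 4.2 (lower bounds).** *Let the T-box be empty, $E^+=\{a\}$ and $E^-=\{b\}$. Consider any of the following settings:*

1. *$\mathcal{ALC}$ A-boxes, $\mathcal L\in\{\mathcal{EL},\mathcal{EL}_\neg\}$, and $i=3$;*
2. *$\mathcal{ALE}$ A-boxes, $\mathcal L=\mathcal{EL}_\neg$, and $i=3$;*
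3. *flat A-boxes, $\mathcal L\in\{\mathcal{EL},\mathcal{EL}_\neg\}$, and $i=2$;*
4. *A-boxes of atomic facts and one negated atomic fact, $\mathcal L=\mathcal{EL}_\neg$, and $i=2$.*

*Then deciding whether $\kappa$ is finite is $i$-ExpTime-complete. Moreover, there are $\alpha>0$ and a fixed vocabulary such that, for all large $n$, some A-box of size at most $n$ has a separator of $a$ from $b$, and every such separator has depth at least $\exp_i(\alpha n)$ and length at least $\exp_{i+1}(\alpha n)$.*

Proof: see Appendix. □

In [8, Definitions 5.1 and 5.2], a *lift function* is any map with $\mathcal K\models\mathsf{lift}(o)(o)$, and a hypothesis $H$ *covers* $o$ if $\mathsf{lift}(o)\sqsubseteq H$.

**Corollary 4.1 (arbitrary existential lifts).** *Take one of the A-boxes of Proposition 4.2 and any lift function with values in $\mathcal L$. If some $\mathcal{ALC}$ hypothesis covers $a$ and does not have $b$ as an instance, then $\mathsf{lift}(a)$ obeys the lower bounds on depth and length of that proposition.*

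Proof: If $b$ were an instance of $\mathsf{lift}(a)$, it would be an instance of every hypothesis covering $a$. Hence $\mathsf{lift}(a)$ is a separator. □

So no choice of refinement operators or counterfactuals can compensate for a smaller existential lift.

## 5 Constructing hard learning problems

We first define a game that simulates machines with doubly exponential space. We then translate the game into an A-box whose separators contain winning strategies.

### 5.1 Oracle games

**Definition 5.1 (oracle game).** An *oracle game* $G$ consists of:

- a register length $m\ge2$;
- a finite alphabet $\Gamma$ with a subset of *final* letters, where each letter $\gamma$ carries bits $\mathsf{side}(\gamma)$, $\mathsf{old}(\gamma)$ and $\mathsf{new}(\gamma)$;
- a finite automaton with states $Q$, initial state $q_0$ and a partial transition function $\delta:Q\times\Gamma\times\{0,1\}\to Q$.

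An *oracle* is a function $x:\{0,1\}^m\to\{0,1\}$. A *position* is a pair $(w,f)$, where $w\in\{0,1\}^m$ is the register and $f$ assigns a state to every oracle. Initially $w=0^m$ and $f$ is constantly $q_0$.

In each round, *Refuter* picks a bit $e$, and *Builder* answers with a letter $\gamma$ of side $e$. The letter must be *legal*: $\mathsf{old}(\gamma)=w_1$, and

$$f'(x)=\delta(f(x),\gamma,x(w))$$

is defined for every oracle $x$. The next position is $(w_2\cdots w_m\,\mathsf{new}(\gamma),\,f')$. Builder wins a play by playing a legal final letter, which ends the play. She loses all other plays. She *wins $G$* if she has a winning strategy.

A position records the states of $\exp_2(m)$ copies of one automaton. Each copy can therefore be made responsible for one cell of a very long tape.

We use alternating machines in the following normal form. The tape has $s$ cells, the first and last of which hold end markers. In each step the universal player picks a bit $e$, the existential player then picks a bit $e'$, and these determine the transition. The machine accepts if the existential player can force an accepting state. A configuration is a word of length $s$ in which the scanned cell also holds the state. Each symbol of the next configuration is determined by $e$, $e'$ and the symbols in the same and adjacent cells.

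**Proposition 5.1 (games simulate machines).** *For every alternating machine there is an alphabet $\Gamma$ with the following property. Given $m\ge2$ and an input of length $\ell\le\exp_2(m)-2$, one can construct, in time polynomial in $m+\ell$, an oracle game over $\Gamma$ with register length $m$ and $O(m(\ell+1))$ states. Builder wins this game iff the machine accepts on $\exp_2(m)$ cells. Every play she wins is at least as long as some accepting computation.*

Proof: see Appendix. □

### 5.2 From games to A-boxes

The vocabulary consists of the concept names $B_0,B_1,V_0,V_1$ and the roles $R,S,P_0,P_1$, together with one role for each letter of $\Gamma$. The indices $\beta,e,h,v$ range over $\{0,1\}$. For bit strings $w$, define

$$\Phi(\varepsilon,h)=V_h,\qquad \Phi(\beta w,h)=\exists S.(B_\beta\sqcap\Phi(w,h)),$$

$$\mathsf{Tree}_0=V_0\sqcup V_1,\qquad \mathsf{Tree}_{j+1}=\exists S.B_0\sqcap\exists S.B_1\sqcap\forall S.\mathsf{Tree}_j.$$

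The concept $\Phi(w,h)$ says that the oracle has value $h$ at $w$. By induction on $m$,

$$\mathsf{Tree}_m\sqsubseteq\Phi(w,0)\sqcup\Phi(w,1)\qquad\text{for all }w\in\{0,1\}^m.\tag{1}$$

**Definition 5.2 (the A-box of a game).** The A-box $\mathcal A_G$ has the following assertions.

1. *Sink.* The individual $u$ has all four concept names, and a loop for every role.
2. *Oracle.* $\mathsf{Tree}_m(t)$.
3. *Automaton.* For $q\in Q$, we assert $P_v([q,v],t)$ and $P_{1-v}([q,v],u)$. If $\delta(q,\gamma,v)=q'$, there are $\gamma$-edges from $[q,v]$ to $[q',0]$ and $[q',1]$.
4. *Filters.* The individuals $g_{j,\beta}$, for $0\le j\le m$, have all four names, except that $g_{0,\beta}$ lacks $B_{1-\beta}$. We assert $S(g_{0,\beta},u)$ and, for $j\ge1$, $S(g_{j,\beta},g_{j-1,\beta})$.
5. *Register.* For $1\le j\le m$, the individual $\langle j,\beta\rangle$ has a $P_0$-edge and a $P_1$-edge to $g_{j,\beta}$. For each letter $\gamma$, there is a $\gamma$-edge from $\langle1,\mathsf{old}(\gamma)\rangle$ to $\langle m,\mathsf{new}(\gamma)\rangle$ and, for $j>1$, from $\langle j,\beta\rangle$ to $\langle j-1,\beta\rangle$.
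6. *Positive example.* We assert:
   - $R(a,a_j)$, $P_0(a_j,d_j)$ and $P_1(a_j,d_{j+1})$, for $0\le j\le m$;
   - $V_0(d_0)$, $V_1(d_{m+1})$, $R(a_0,[q_0,0])$ and $R(a_0,[q_0,1])$;
   - $(V_0\sqcup V_1)(d_j)$ and $R(a_j,\langle j,0\rangle)$, for $1\le j\le m$.
7. *Negative example.* Each individual in Table 2 has all concept names except the missing ones. For its special roles it has exactly the listed successors. For every other role it has an edge to $u$.

**Table 2** The part of $\mathcal A_G$ describing the negative example $b$

| Individual | Missing names | Special roles | Successors |
|---|---|---|---|
| $b$ | none | $R$ | $b',c_0,c_1$ |
| $b'$ | none | $R$ | $b_0,b_1,c_0,c_1$ |
| $b_e$ | none | non-final letters of side $e$ | $b_0,b_1,c_0,c_1$ |
| | | final letters of side $e$ | none |
| $c_h$ | none | $P_h$ | $z_h$ |
| $z_h$ | $V_h$ | $S$ | $z_h,y$ |
| $y$ | $B_0,B_1$ | none | |

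The flat variant $\mathcal A_G^\flat$ replaces item 2 by an explicit tree. It has individuals $t_w$ for $|w|\le m$, with $t_\varepsilon=t$. Its assertions are $S(t_w,t_{w\beta})$ and $B_\beta(t_{w\beta})$ for $|w|<m$, and $(V_0\sqcup V_1)(t_w)$ for $|w|=m$.

For fixed $\Gamma$, the size of $\mathcal A_G$ is $O(m+|Q|)$, and that of $\mathcal A_G^\flat$ is $O(2^m+|Q|)$.

Informally, a model chooses an oracle below $t$. As in Example 3.2, it also chooses whether the concept is read by the automaton or by one register cell. The automaton guesses the current oracle bit $v$. To fail at $c_0$ and $c_1$, a separator must query the oracle, and the filters force it to do so at the current register content. This exposes wrong guesses.

**Proposition 5.2 (separators and strategies).** *Let $\mathcal A$ be $\mathcal A_G$ or $\mathcal A_G^\flat$, and let $\mathcal L\in\{\mathcal{EL},\mathcal{EL}_\neg\}$. A separator of $a$ from $b$ exists iff Builder wins $G$. If every play won by Builder has at least $r$ rounds, then every separator has depth at least $r$ and length at least $2^r$.*

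Proof: see Appendix. □

*Example 5.1 (an easy problem with a hard lift).* Add $(\forall S.\bot)(a)$ to $\mathcal A_G$. The proof of Proposition 5.2 is unaffected, because $a$ has no $S$-successor in the models it constructs. Now $\forall S.\bot$ is entailed of $a$, and its negation is entailed of $b$. So the learning problem has a solution of constant length, while existential lifts remain subject to the same lower bounds.

### 5.3 Removing disjunction

With negated names in the lifts, the Open World Assumption supplies the disjunctions. Take a new role $U$, a new name $V$, and new individuals $l_0,l_1$.

**Definition 5.3 (disjunction-free variant).** For $\mathcal A\in\{\mathcal A_G,\mathcal A_G^\flat\}$, obtain $\mathcal A^*$ as follows:

- add $(\neg V)(l_0)$ and $V(l_1)$;
- replace each $V_h(o)$ by $U(o,l_h)$;
- replace each $(V_0\sqcup V_1)(o)$ by $U(o,o')$, with $o'$ fresh;
- replace $V_0\sqcup V_1$ by $\exists U.\top$ inside $\mathsf{Tree}_m$.

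Thus $(\mathcal A_G^\flat)^*$ consists of atomic facts and one negated fact. The A-box $\mathcal A_G^*$ has, besides such facts, a single assertion built with $\sqcap$, $\exists$ and $\forall$.

**Proposition 5.3 (transfer).** *The A-box $\mathcal A^*$ has an $\mathcal{EL}_\neg$ separator of $a$ from $b$ iff $\mathcal A$ has an $\mathcal{EL}$ separator. Each separator for $\mathcal A^*$ yields one for $\mathcal A$ of no greater depth and length.*

Proof: see Appendix. □

## 6 Conclusion

For existential lifts over primitive names, the least depth sought in [8] is triply exponential in the worst case, and its existence is 3ExpTime-complete. Choosing such a lift is therefore provably harder than $\mathcal{ALC}$ subsumption. If the lifts may contain negated names, one negated fact in otherwise atomic data already raises the depth from at most quadratic to doubly exponential.

The heights of the towers are exact, but a gap remains in their top exponents: $\alpha n$ against $O(n\log n)$, or against $O(n^2)$ in the flat case. Our results do not cover lifts containing value restrictions, disjunctions or defined names. In particular, they do not cover the other two options of [8], which add assertions to the knowledge base or use an epistemic operator.

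## Appendix: Proofs

### Proposition 4.1 (upper bounds)

**Proof.** A symbol absent from $\mathcal K$ cannot occur in an entailed $\mathcal L$-concept, since it can be interpreted as empty or, if it is a concept name, as universal. So we work over the vocabulary of $\mathcal K$.

*Small models.* Unfold $\mathcal T$ and put the assertions in negation normal form. Let $\mathsf{Sub}$ be the set of their subconcepts, and let $d\le n$ be their maximal depth. There are at most $n$ existential restrictions in $\mathsf{Sub}$, since each quantifier occurrence in $\mathcal K$ contributes at most one.

Given a model $\mathcal I$, we build an interpretation $\mathcal J$ and a map $\eta:\mathcal J\to\mathcal I$. Start with the individuals, at level $0$, together with the asserted edges, and put $\eta(o)=o^{\mathcal I}$. Whenever $\pi$ has level $j<d$ and $\eta(\pi)$ satisfies $E=\exists R.D\in\mathsf{Sub}$, add an $R$-successor $\pi E$ at level $j+1$. Map it to a witness for $E$ at $\eta(\pi)$. Give every $\pi$ exactly the primitive names of $\eta(\pi)$.

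Let $\pi$ have level $j$, and let $D\in\mathsf{Sub}$ have depth at most $d-j$. If $D$ holds at $\eta(\pi)$, it holds at $\pi$. This follows by induction on $D$. The existential case holds by construction. In the universal case, every successor of $\pi$ has level at most $j+1$, and $\eta$ preserves edges.

Hence $\mathcal J$, with defined names interpreted according to $\mathcal T$, is a model of $\mathcal K$. Call such models *small*. As $\eta$ preserves edges and primitive literals, it preserves $\mathcal L$-concepts. So an $\mathcal L$-concept is entailed of $o$ iff it holds at $o$ in all small models.

All small models take their elements from a common set of $\sigma\le n(n+1)^d$ words. Each is determined by its domain and its labels, so there are at most $\mu=2^{(n+1)\sigma}$ of them.

*The product.* Let $\Pi$ consist of the tuples with one element from each small model, with edges defined componentwise. Then $|\Pi|\le\sigma^\mu$. This is $\exp_3(O(n\log n))$ in general, and $\exp_2(O(n^2))$ if $d=0$.

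Let $\chi_0(p)$ be the conjunction of the primitive names true at all components of $p$. If $\mathcal L=\mathcal{EL}_\neg$, include negated primitive names in the same way. Let $\chi_{k+1}(p)$ be the conjunction of $\chi_0(p)$ and all $\exists R.\chi_k(p')$, where $p'$ is an $R$-successor of $p$.

By induction on $k$, the concept $\chi_k(p)$ holds at all components of $p$, and it is subsumed by every $\mathcal L$-concept of depth at most $k$ that does so. For the second claim, note that witnesses for an existential restriction, chosen in each component, form a successor in $\Pi$. Therefore $\mathsf{msc}_k(o)\equiv\chi_k(\bar o)$, where $\bar o=(o,\dots,o)$.

*The iteration.* Let $W_k$ be the set of pairs $(q,Y)$ with $q\in\Pi$, $Y\subseteq\Pi$, $|Y|\le n$ and

$$\chi_k(q)\not\sqsubseteq\bigsqcup_{p\in Y}\chi_k(p).$$

A conjunction of literals and role restrictions is satisfiable iff its literals are consistent and each existential filler is satisfiable together with the universal fillers for the same role. Consequently, $(q,Y)\in W_{k+1}$ iff one can choose a conjunct of $\chi_{k+1}(p)$ for each $p\in Y$ so that:

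- $\chi_0(q)$ is consistent with the negations of the chosen literals;
- $(q',Y_R)\in W_k$ for every role $R$ and every $R$-successor $q'$ of $q$, where $Y_R$ collects the $p'$ of the chosen conjuncts $\exists R.\chi_k(p')$.

This expresses $W_{k+1}$ as a monotone function of $W_k$ that does not depend on $k$. Also $W_0\subseteq W_1$: choose only literals, and use $(q',\emptyset)\in W_0$. So the sequence increases, and it is constant after at most $N=(|\Pi|+1)^{n+1}$ steps.

Now $\kappa$ is the least $k$ with $(\bar b,\{\bar a\mid a\in E^+\})\in W_k$ for all $b\in E^-$. Thus $\kappa\le N$ if it is finite. The small models can be found by enumerating the labelled subsets of the $\sigma$ words and retaining those that are models. Any additional models retained in this way do no harm. Each pair requires at most $(2n+n|\Pi|)^n$ choices per step, which gives the time bounds. Finally, $\chi_\kappa(p)$ has length $O(n)(n|\Pi|+1)^\kappa$, which gives the length bounds. □

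### Proposition 5.1 (games simulate machines)

**Proof.** Put $s=\exp_2(m)$. The letters are all tuples consisting of the bits $\mathsf{side}$, $\mathsf{old}$ and $\mathsf{new}$, an address bit, a choice bit, a configuration symbol, and a flag marking final letters. Numbers are written with the least significant bit first. An oracle $x$ represents the number

$$X=\sum_{i<2^m}x(i)\,2^i,$$

and every $X\in\{0,\dots,s-1\}$ arises in this way. The automaton performs four checks. Its transition is undefined when a check fails.

1. *Blocks.* Cut the play into blocks of $m$ letters. Using a counter modulo $m$ and a carry bit, check that the new bits of each block spell its old bits plus one, modulo $2^m$.

   By legality, the old bits of a block are the register content at its start, and the new bits are the content at its end. So at successive block starts the register counts $0,1,2,\dots$ modulo $2^m$. Group the blocks into *cells* of $2^m$ blocks. The automaton recognizes the last letter of a cell by the overflow of the carry.

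2. *Addresses.* Number the blocks of a cell from $0$. Bit $i$ of the cell's *address* is the address bit in the first letter of block $i$. On that letter the automaton also receives $x(i)$, which is bit $i$ of $X$. With constant memory, it therefore knows at the end of the cell which of $0$, $s-1$, $X-1$, $X$ and $X+1$ equal the address. Check that the first cell has address $0$, and that a cell following one with address $X$ has address $X+1$ modulo $s$.

   Since this is checked for every $X$, the addresses of completed cells count $0,1,2,\dots$ modulo $s$. Group the cells into *rows* of $s$ cells. The address $s-1$ signals the end of a row.

3. *Configurations.* The symbol of a cell is the one in its last letter. Check that the first row is the initial configuration, counting cells up to $\ell+2$. In each row, remember the symbols of those cells $X-1$, $X$, $X+1$ that exist. At the first letter of the next row, read $e$ from the side bit and $e'$ from the choice bit, and compute the symbol due in cell $X$. Verify it at the end of that cell.

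   Since this is checked for every $X$, the completed rows form a computation.

4. *Acceptance.* Allow a final letter only as the last letter of a row containing an accepting state.

Apart from the two counters, the memory is constant. This gives $O(m(\ell+1))$ states and a polynomial-time construction.

A correctly encoded computation passes the checks for every oracle, and Builder can always give her letter the requested side. So if the machine accepts, she wins by following the existential player's strategy.

Conversely, a play won by Builder ends at the end of a row. It therefore encodes an accepting computation and is at least as long. From a winning strategy for Builder, the existential player obtains one for the machine: feed it the universal bits at row starts and $0$ elsewhere, and copy its choice bits. □

### Proposition 5.2 (separators and strategies)

**Proof.** *Standard models.* For an oracle $x$ and $0\le j\le m$, let $\mathcal I_{x,j}$ consist of the atomic facts of $\mathcal A_G^\flat$ and the following additional labels. Each leaf $t_w$ belongs to $V_{x(w)}$. Each $d_i$ belongs to $V_0$ if $i\le j$, and to $V_1$ otherwise. This is a model of both $\mathcal A_G$ and $\mathcal A_G^\flat$.

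It remains a model if all concept names are made universal. So an $\mathcal L$-concept entailed of $a$ contains no negation, and it suffices to consider $\mathcal{EL}$ concepts over the vocabulary of $\mathcal A$. All of these hold at $u$.

The parts reachable from $b$, from the register and from the filters contain only asserted atomic facts. They are the same in all standard models and map homomorphically into every model. At their individuals, truth of an $\mathcal{EL}$ concept in a standard model therefore coincides with entailment, and we simply say *holds* or *fails*. We use three facts.

**(A)** In $\mathcal I_{x,j}$, the concept $\Phi(w,h)$ holds at $t$ iff $|w|=m$ and $x(w)=h$.

**(B)** If $|w|=m$ and $1\le j\le m$, then $\Phi(w,h)$ holds at $g_{j,\beta}$ iff $w_j=\beta$.

**(C)** A concept $D$ fails at $c_h$ iff $D\sqsubseteq\exists P_h.\Phi(w,h)$ for some $w$.

Fact (A) is immediate. For (B), the only missing label on the $S$-path from $g_{j,\beta}$ is met after exactly $j$ steps.

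For (C), induction on $w$ shows that $\Phi(w,h)$ fails at $z_h$, which gives one direction. Conversely, if $D$ fails at $c_h$, it has a conjunct $\exists P_h.D'$ with $D'$ failing at $z_h$. We show by induction that every such $D'$ is subsumed by some $\Phi(w,h)$. If $V_h$ is a conjunct of $D'$, take $w=\varepsilon$. Otherwise $D'$ has a conjunct $\exists S.D''$ with $D''$ failing at both $y$ and $z_h$. Failure at $y$ gives a conjunct $B_\beta$ of $D''$. Failure at $z_h$ gives $D''\sqsubseteq\Phi(w,h)$ by induction. So $D'\sqsubseteq\Phi(\beta w,h)$.

Call a concept *critical* if it fails at $b_0$, $b_1$, $c_0$ and $c_1$.

*From a strategy to a separator.* By König's lemma, a winning strategy is a finite binary tree. Put $D_\nu=\top$ at each leaf $\nu$. At an inner node $\nu$ with position $(w,f)$, answers $\gamma_0,\gamma_1$ and children $\nu0,\nu1$, put

$$D_\nu=\exists P_0.\Phi(w,0)\sqcap\exists P_1.\Phi(w,1)\sqcap\exists\gamma_0.D_{\nu0}\sqcap\exists\gamma_1.D_{\nu1}.$$

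By induction from the leaves, $D_\nu$ is critical for every inner node. It fails at $c_0$ and $c_1$ by (C). It fails at $b_e$ because either $\gamma_e$ is final and $b_e$ has no $\gamma_e$-successor, or $D_{\nu e}$ is critical. Let

$$C=\exists R.(\exists P_0.V_0\sqcap\exists P_1.V_1\sqcap\exists R.D_{\mathrm{root}}).$$

Its outer filler fails at $c_0$, $c_1$ and $b'$. So $C$ fails at $b$.

Now take any model of $\mathcal A$. By (1), or by the leaf assertions in the flat case, there is an oracle $x$ such that $t$ satisfies $\Phi(w,x(w))$ for all $w\in\{0,1\}^m$. We claim that, if $\nu$ has position $(w,f)$, then $D_\nu$ holds at $[f(x),x(w)]$ and at every $\langle j,w_j\rangle$.

This is trivial at leaves. At an inner node, the first two conjuncts hold at $[f(x),x(w)]$ through $t$ and $u$, and at $\langle j,w_j\rangle$ by (B). Let $(w',f')$ be the position of $\nu e$. Since $\gamma_e$ is legal, there are $\gamma_e$-edges

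- from $[f(x),x(w)]$ to $[f'(x),x(w')]$;
- from $\langle1,w_1\rangle$ to $\langle m,w'_m\rangle$;
- from $\langle j,w_j\rangle$ to $\langle j-1,w'_{j-1}\rangle$, for $j>1$.

The induction hypothesis gives the other two conjuncts, proving the claim.

Hence every $a_j$ satisfies $\exists R.D_{\mathrm{root}}$. Take the largest $j\le m$ with $d_j$ in $V_0$. Then $d_{j+1}$ is in $V_1$, so $a_j$ witnesses $C$ at $a$. Thus $C$ is a separator.

*From a separator to a strategy.* Say that $D$ *fits* $(w,f)$ if it holds at every $\langle j,w_j\rangle$ and, for every oracle $x$, at $[f(x),0]$ or $[f(x),1]$ in $\mathcal I_{x,0}$.

Let $C$ be a separator. As it fails at $b$, it has a conjunct $\exists R.C'$ with $C'$ failing at $b'$, $c_0$ and $c_1$. Failure at $b'$ gives a conjunct $\exists R.D$ of $C'$ with $D$ critical.

In $\mathcal I_{x,j}$, the concept $C'$ holds at some $a_i$. The individuals $d_i$ and $d_{i+1}$ have no successors, so (C) forces $d_i\in V_0$ and $d_{i+1}\in V_1$. Hence $i=j$. As $x$ and $j$ were arbitrary, $D$ fits the initial position.

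Builder maintains a critical concept $D$ that fits the current position $(w,f)$. We first show that wrong oracle guesses are excluded. Suppose that $D$ holds at $[f(x),v]$ in $\mathcal I_{x,0}$. By (C), $D\sqsubseteq\exists P_v.\Phi(\tilde w,v)$ for some $\tilde w$. The only $P_v$-successor of $[f(x),v]$ is $t$, so (A) gives $|\tilde w|=m$ and $x(\tilde w)=v$. Since $D$ also holds at every $\langle j,w_j\rangle$, fact (B) gives $\tilde w=w$. Thus $v=x(w)$.

Now let Refuter pick $e$. As $D$ fails at $b_e$, it has a conjunct $\exists\gamma.D'$ such that $\gamma$ is a letter of side $e$, and either $\gamma$ is final or $D'$ is critical. Builder plays $\gamma$.

This conjunct holds at $\langle1,w_1\rangle$, so $\mathsf{old}(\gamma)=w_1$. For every $x$ it holds at $[f(x),x(w)]$ in $\mathcal I_{x,0}$, so $\delta(f(x),\gamma,x(w))$ is defined. Hence $\gamma$ is legal. Following the $\gamma$-edges from these individuals and from the other $\langle j,w_j\rangle$ shows that $D'$ fits the next position.

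Each round descends through one existential restriction of $C$. So every play ends with a final letter within as many rounds as the depth of $C$, and the strategy is winning.

If all won plays have at least $r$ rounds, the depth of $C$ is therefore at least $r$. Different bits $e$ select different conjuncts, since their letters have different sides. So the $2^r$ possible sequences of Refuter's first $r$ bits lead to distinct occurrences of subconcepts of $C$. □

### Proposition 5.3 (transfer)

**Proof.** For a concept $C$ over the old vocabulary, let $C^*$ result from replacing $V_0$ by $\exists U.\neg V$ and $V_1$ by $\exists U.V$. Note that $(V_0\sqcup V_1)^*\equiv\exists U.\top$. Every model of $\mathcal A^*$ becomes a model of $\mathcal A$ when $V_h$ is interpreted as $V_h^*$.

Conversely, a model $\mathcal I$ of $\mathcal A$ yields two models of $\mathcal A^*$, as follows. Add elements $l_0,l_1$ with no successors and no names, except that $l_1$ is in $V$. Let $U$ consist of the edges from each element of $V_h$ to $l_h$, and then empty $V_0$ and $V_1$. Interpret each $o'$ as a $U$-successor of $o$. Finally, make $V$ either true at all old elements or false at all of them. In both models, $C^*$ holds at an old element iff $C$ holds there in $\mathcal I$. Therefore

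$$\mathcal A\models C(o)\iff\mathcal A^*\models C^*(o)\qquad\text{for } o\in\{a,b\}.\tag{2}$$

So separators for $\mathcal A$ translate into separators for $\mathcal A^*$.

Let $C'$ be an $\mathcal{EL}_\neg$ separator for $\mathcal A^*$. It uses only symbols of $\mathcal A^*$. It negates no name other than $V$, because all other names can be made universal. It also holds at $a$ in both models just constructed. So neither $V$ nor $\neg V$ occurs outside a restriction on $U$. Moreover, the filler of each outermost restriction on $U$ holds at $l_0$ or $l_1$, and is hence equivalent to $\neg V$, $V$ or $\top$.

Thus $C'\equiv C_1^*$, where $C_1$ is built like an $\mathcal{EL}$ concept but may use $V_0\sqcup V_1$ as an additional atom. Replace this atom by $\top$ to obtain $C$. Its depth and length are at most those of $C'$.

By (2), $a$ is an instance of $C_1$, and hence of $C$. Also by (2), $b$ is not an instance of $C_1$. Since $C_1$ is preserved by homomorphisms, it fails at $b$ in the standard models. Every element reachable from $b$ belongs to $V_0$ or $V_1$, so $C$ fails there too. □

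### Proposition 4.2 (lower bounds)

**Proof.** In settings 1–4 we use $\mathcal A_G$, $\mathcal A_G^*$, $\mathcal A_G^\flat$ and $(\mathcal A_G^\flat)^*$, respectively. Passing from $\mathcal A$ to $\mathcal A^*$ changes the size by at most a constant factor.

*Complexity.* Membership follows from Proposition 4.1. For hardness we use the theorem of [3] that $\mathrm{ASPACE}(s)=\bigcup_{c>0}\mathrm{DTIME}(2^{cs})$ for $s(\ell)\ge\log\ell$. Every language in $i$-ExpTime is therefore accepted by a fixed alternating machine on any tape of at least $\exp_{i-1}(p(\ell))$ cells, where $p$ is a polynomial and $\ell$ is the input length.

Take $m=p(\ell)+\ell+2$ if $i=3$, and $m=\lceil\log_2(p(\ell)+\ell+4)\rceil$ if $i=2$. In each setting the A-box is constructed in polynomial time. By Propositions 5.1–5.3, it has a separator, and hence finite $\kappa$, iff the input is accepted.

*Depth and length.* Fix a deterministic machine that, on empty input, counts through all base-$4$ numerals fitting between its end markers and then accepts. On $s=\exp_2(m)\ge16$ cells, it takes at least $4^{s-2}-1\ge2^s=\exp_3(m)$ steps.

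Its game has a fixed alphabet and $O(m)$ states. By Propositions 5.1–5.3, separators exist, and each has depth at least $\exp_3(m)$ and length at least $\exp_4(m)$.

The A-box has size $O(m)$ in settings 1 and 2, and $O(2^m)$ in settings 3 and 4. For a suitable $\alpha>0$ and all large $n$, we can therefore keep the size at most $n$ while choosing $m\ge\alpha n$, respectively $2^m\ge\alpha n$. This gives the stated bounds. □
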